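# KERNEL REGRESSION BANDS OVER THE WHOLE RANGE OF AN UNBOUNDED DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract**

Confidence bands for a kernel regression estimate are often drawn over the whole range of the data, whereas their theory concerns regions where the data are dense. We study the studentized Nadaraya–Watson estimator on the whole real line. The design is a mixing Markov chain with a regular transition density and Weibull-type tails, such as a Gaussian autoregression. The errors form a linear process with summable coefficients, independent of the design, and the bandwidth $h$ undersmooths. We show that the squared maximal deviation, divided by $2\log(1/h)$, converges to a constant $\kappa$, given by a variational formula in the kernel and the marginal error law. The classical value is $1$. Here $\kappa>1$ for Gaussian errors and for skewed errors, and $\kappa=\infty$ unless the errors are sub-Gaussian. In these cases the classical critical values give simultaneous coverage tending to zero. For Gaussian errors and the Gaussian kernel we obtain the limit law and an asymptotically exact band on the whole line. We also find the limiting average coverage of the pointwise band.

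*AMS subject classification:* 62G08, 62G15, 62M10, 60G70.
*Keywords:* Confidence band, correlated errors, large deviations, sparse design.

## 1 Introduction

Consider observations $(X_t,Y_t)$, $1\le t\le n$, from the model

$$Y_t=m(X_t)+u_t,\qquad u_t=\sum_{i\ge0}\lambda_i\epsilon_{t-i},\tag{1}$$

where the design $\{X_t\}$ is stationary with density $f$. For a kernel $K$ and a bandwidth $h=h_n$, write $y_t=y_t(x)=(x-X_t)/h$ and

$$f_n(x)=\frac1{nh}\sum_tK(y_t),\qquad m_n(x)=\frac{\sum_tK(y_t)Y_t}{\sum_tK(y_t)},\qquad s_n^2=\frac1n\sum_t\{Y_t-m_n(X_t)\}^2 .$$

From asymptotic normality at a fixed point, De Gooijer, Gannoun and Larramendy (henceforth DGL) derive the band

$$m_n(x)\pm z\,s_n\sqrt{R/\{nhf_n(x)\}},\qquad R=\int K^2 .\tag{2}$$

They simulate its coverage on a grid running from the smallest to the largest value of a Gaussian autoregression. In a data example they note that the band becomes much wider towards the ends of the range. We ask whether it widens by the right amount: *how large must $z$ be for (2) to contain the entire graph of $m$?*

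On a compact interval where $f$ is bounded away from zero, the answer is $z\sim\sqrt{2\log(1/h)}$ under moment conditions on the errors. Following Bickel and Rosenblatt (1973), limit laws were obtained by Johnston (1982) for independent data, and by Zhao and Wu (2008) and Liu and Wu (2010) for time series. Einmahl and Mason (2000) give exact almost sure constants. On expanding sets, Hansen (2008) and, for integrated regressors, Duffy (2015) give rates of convergence. The closest results on the whole line that we know concern density estimators with deterministic weights, for which extreme observations can also dominate; see Giné, Koltchinskii and Zinn (2004) and Giné, Koltchinskii and Sakhanenko (2004). We know of no exact constant or limit law for the studentized regression estimator over the full range of an unbounded design.

This paper supplies the constant for general errors, and the limit law in the Gaussian case. As $x$ moves into a tail, the expected number of observations per window falls from order $nh$ to zero. Each intermediate order is taken by about $1/h$ windows, up to logarithms. Windows too sparse for a normal approximation therefore compete on equal terms with central ones. A smoother with one bandwidth then resembles a scan over blocks of all lengths, as studied for random walks by Shao (1995) and Kabluchko and Wang (2014). Here the positions of the design points inside a window also take part in the large deviation.

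Two devices are borrowed. One is the linearization of a self-normalized sum, as in Shao (1997). The other is the embedding of a dependent sample in a Poisson process, used by Neumann (1998) and by Popov and Teixeira (2015).

Section 2 lists the assumptions and results, Section 3 contains the lemmas and proofs, and Section 4 works out two examples.

## 2 Assumptions and statement of main results

The following assumptions are in force throughout.

**Assumptions on the stochastic process:**

(H.1) The function $m$ is bounded and has two bounded derivatives.

(H.2) $\lambda_0=1$ and $\sum|\lambda_i|<\infty$. The $\epsilon_t$ are i.i.d. with mean zero and finite positive variance, and are independent of the design.

(H.3) The design is a stationary Markov chain of finite order with geometrically decreasing $\beta$-mixing coefficients. The conditional density $p_t(x)$ of $X_t$ given the past is bounded and Lipschitz in $x$, with nonrandom constants.

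(H.4) The density $f$ is positive and continuously differentiable, and $-\operatorname{sgn}(x)f'(x)/f(x)\sim c_0|x|^{\beta-1}$ as $|x|\to\infty$, for some $c_0,\beta>0$.

**Assumption on the kernel:**

(K.1) $K$ is a symmetric Lipschitz probability density with $K(0)>0$, and $K(y)+|K'(y)|\le Ce^{-c|y|}$ almost everywhere, for some $c,C>0$.

**Assumption on the bandwidth:**

(M.1) $h\asymp n^{-a}$, where $1/5<a<1$.

Every causal stationary Gaussian autoregression satisfies (H.3) and (H.4), with $\beta=2$.

We treat two standard errors at once. Let $W=RK$ or $W=K^2$, and put

$$D(x)=\sum_tW(y_t),\qquad T_n(x)=\frac{|\sum_tK(y_t)\{Y_t-m(x)\}|}{s_n\sqrt{D(x)}},\qquad M_n(d)=\sup_{x:\,D(x)\ge d}T_n(x),$$

with $0/0=0$ and $\sup\emptyset=0$. For $W=RK$, the band (2) covers $m$ on all of $\mathbb R$ exactly when $M_n(0)\le z$. Where $f_n(x)=0$, the interval is read as the whole line. The choice $W=K^2$ uses the exact conditional variance under white noise instead of its plug-in approximation.

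Let $\sigma_u^2=Eu_0^2$ and $\psi(s)=\log E\exp(su_0/\sigma_u)\in[0,\infty]$. Define

$$H_v(\theta)=\int\Big[\exp\Big\{\psi(\theta K(y))-\tfrac12v\theta^2W(y)\Big\}-1\Big]dy,\qquad
\kappa=\inf\Big\{v>0:\sup_{\theta\in\mathbb R}H_v(\theta)\le0\Big\},\tag{3}$$

with $\inf\emptyset=\infty$. The negative part of the integrand has integral at most $v\theta^2R/2$, so $H_v$ is well defined.

**Theorem 1.** *(i) Let $0\le d_n=o(\log n)$. If $W=K^2$, suppose also that $d_n\ge(\log n)^{-2}$. Then*

$$\frac{M_n(d_n)^2}{2\log(1/h)}\xrightarrow{p}\kappa .$$

*The same holds when $x$ is restricted to $[\min X_t,\max X_t]$.*

*(ii) If $\kappa<\infty$ and $d_n/\log n\to\infty$, then $M_n(d_n)^2\le\{2+o_p(1)\}\log(1/h)$.*

Thus, when $1<\kappa<\infty$, trimming restores the classical bound if the retained windows hold many more than $\log n$ observations. A trimming threshold of smaller order has no effect.

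**Proposition 1.** *(a) $\kappa\ge1$, and $\kappa<\infty$ if and only if $\epsilon_0$ is sub-Gaussian.*

*(b) For Gaussian errors, $\kappa=\max K/R>1$ if $W=RK$, and $\kappa=1$ if $W=K^2$.*

*(c) For either $W$, $\kappa>1$ if $u_0$ has a nonzero third cumulant or a positive fourth cumulant.*

The next statement is immediate from Theorem 1.

**Corollary 1.** *Let $W=RK$ and $z_n^2/\{2\log(1/h)\}\to v$. The probability that (2), with $z=z_n$, covers $m$ on the sample range, or on $\mathbb R$, tends to $0$ if $v<\kappa$ and to $1$ if $v>\kappa$.*

Critical values of Bickel–Rosenblatt type have $v=1$, even when the length of the sample range is inserted in them.

For the setting of DGL's simulations we can attain a prescribed level. Call $X_t$ *isolated* if $nhf_n(X_t)\le(1+1/\log n)K(0)$. Let $\hat N$ be the number of isolated points, or $1$ if there are none. Put

$$b_n=\{\beta\log(nh)/c_0\}^{1/\beta},\qquad N_n=\big\{c_0b_n^{\beta-1}h\sqrt{2\log\log n}\big\}^{-1}.$$

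**Theorem 2.** *Let the errors be Gaussian, $K$ the standard normal density, and $W=RK$. If $2N_n\{1-\Phi(\tau_n)\}\to\zeta\in(0,\infty)$, then*

$$P\{M_n(0)\le2^{1/4}\tau_n\}\to e^{-\zeta}.$$

*Moreover $\hat N/N_n\xrightarrow{p}1$. Hence, for $0<\alpha<1$, the band (2) with*

$$z=2^{1/4}\,\Phi^{-1}\Big(\tfrac12+\tfrac12(1-\alpha)^{1/\hat N}\Big)\tag{4}$$

*covers $m(x)$ simultaneously for all $x\in\mathbb R$ with probability tending to $1-\alpha$.*

Apart from the factor $2^{1/4}$, (4) is the Šidák correction for $\hat N$ independent tests. It requires no estimate of the serial correlation.

Although the band is too narrow in the tails for simultaneous coverage, it is conservative there on average.

**Theorem 3.** *Let $C_n$ be the fraction, by length, of $[\min X_t,\max X_t]$ on which (2) with $z=\Phi^{-1}(1-\alpha/2)$ covers $m$. Then $EC_n\to1-\alpha(1-a)^{1/\beta}$.*

## 3 Some intermediate results and proofs

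We rescale so that $\sigma_u=1$. The autocorrelations $\rho(j)=Eu_0u_j$ are absolutely summable. Constants $c,C>0$ may change from line to line, and "whp" means with probability tending to one. Put

$$L=\log n,\qquad\omega=e^{\sqrt L},\qquad I=[-L^{2/\beta},L^{2/\beta}],\qquad\nu(x)=nhf(x).$$

Thus $\omega$ exceeds every power of $L$, while $\omega=n^{o(1)}$. A point $x\in I$ is *dense* if $\nu(x)>\omega$, and *sparse* otherwise.

The *window* of $x$ is $\{t:|y_t(x)|\le L^2\}$. Observations outside it have total kernel weight smaller than any power of $1/n$, and we drop them without further comment. By (H.4), $-\log f(x)\sim c_0|x|^\beta/\beta$, and $|f'/f|\le L^C$ on $4I$. Hence

$$f(x+hy)=f(x)\{1+O(hL^C)\},\qquad x\in3I,\ |y|\le3L^2.\tag{5}$$

Let $\xi_t$ be i.i.d. standard exponential variables independent of the data, and let $G=\sum_{t\le n}\xi_tp_t$.

**Lemma 1.** *Let $g$ be Lipschitz with exponentially decreasing tails. Whp, for all $x\in2I$ and with $\nu=\nu(x)$:*

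*(a) $|G(x)-nf(x)|+|\sum_tp_t(x)-nf(x)|\le L^C\{1+\sqrt{nf(x)}\}$;*

*(b) $|\sum_tg(y_t)-\nu\int g|\le L^C(1+\sqrt\nu+h\nu)$;*

*(c) $\#\{t:|y_t|\le3L^2\}\le L^C(1+\nu)$, and $1+\nu\le L^C\{D(x)\vee L^{-2}\}$.*

*Also, $\max X_t$ and $-\min X_t$ are both $\{1+o_p(1)\}(\beta L/c_0)^{1/\beta}$.*

**Proof.** Split the times into arithmetic progressions of step $\lceil L^2\rceil$. Along each of them, the law of the triples $(X_t,p_t,\xi_t)$ is within $Cne^{-cL^2}$ of a product law in total variation. Truncate $\xi_t$ at $L^2$.

We have $Ep_t(x)=f(x)$ and $Ep_t(x)^2\le Cf(x)$. By (5), up to negligible terms, $nEg(y_t)=\nu\int g+O(L^Ch\nu)$ and $nEg(y_t)^2\le C\nu$. Bernstein's inequality now gives (a) and (b) at any fixed $x\in3I$, with failure probability $O(e^{-cL^2})$. A grid of mesh $n^{-3}$ and the Lipschitz conditions make the bounds uniform on $3I$.

For (c), apply (b) to $e^{-|y|}$ at $O(L^2)$ neighbouring centres, and to $W$. The last assertion follows from $-\log P(\pm X_t>x)\sim c_0x^\beta/\beta$, using a union bound from above and one progression from below. □

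In particular, whp $D<L^{-2}$ outside $I$.

**Lemma 2.** *The design can be constructed from a unit-rate Poisson process $\Pi$ on $\mathbb R\times(0,\infty)$ so that $X_1,\dots,X_n$ are the abscissae of the points on or below the graph of $G$. Whp:*

*(a) for sparse $x$ and $|y|\le L^2$, both $hG(x-hy)$ and $h\sum_tp_t(x-hy)$ are within $h^{1/3}$ of $\nu(x)$;*

*(b) on $\{x\in2I:\nu(x)\le2\omega\}$, the design differs in at most $h^{-2/3}$ points from a Poisson process $\Pi_f$ of intensity $nf$.*

**Proof.** We use Proposition 4.1 of Popov and Teixeira (2015), which states the following. For a probability density $p$, let $\xi$ be the least number such that the graph of $\xi p$ contains a point of $\Pi$. The abscissa of that point has density $p$, and $\xi$ is standard exponential. The other points, lowered by $\xi p$, form a unit-rate Poisson process. These three objects are independent.

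Apply this successively to $p_1,\dots,p_n$, starting from the stationary law. Part (a) follows from Lemma 1(a) and (5). For (b), let $\Pi_f$ consist of the abscissae of the points below $nf$. Whp every discrepancy comes from a point between the curves $nf\pm L^C(1+\sqrt{nf})$. Over the stated set, this region has area at most $L^C\sqrt{\omega/h}$. Markov's inequality completes the proof. □

Serial correlation acts through observations that are close in both time and space. Let

$$\Lambda=\{j\ge1:j\le L\ \text{ or }\ |\rho(j)|>\omega^{-2}\},$$

so that $|\Lambda|\le C\omega^2$. Call $t$ *linked* if $|X_t-X_{t-j}|\le2L^2h$ for some $j\in\Lambda$ with $j<t$. Two unlinked times in one window differ by a lag outside $\Lambda$. Call $x$ *clean* if it is sparse and its window contains no linked time.

**Lemma 3.** *Whp at most $\omega^4$ linked times have $\nu(X_t)\le2\omega$, and the window of each dense $x$ contains at most $CL^4+h^{1/2}\nu(x)$ linked times.*

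**Proof.** Fix $t$ and $j$. By (5) and the bound on $p_t$,

$$P\{X_t\in I,\ \nu(X_t)\le2\omega,\ |X_t-X_{t-j}|\le2L^2h\}\le CL^2h\,P\{X_0\in2I,\ \nu(X_0)\le3\omega\}\le L^C\omega/n.$$

Summation and Markov's inequality give the first assertion.

Next partition $2I$ into intervals of length at most $h$. In one interval, let $Q$ count the linked observations, and let $\tilde Q$ be the sum of the corresponding conditional probabilities given the past. Then $E\exp\{Q-(e-1)\tilde Q\}\le1$. So whp $Q\le L^2+2\tilde Q$ in every interval. Lemma 1(c) gives $\tilde Q\le h|\Lambda|L^C(1+\nu)$. Now sum over the $O(L^2)$ intervals meeting a window. □

Write $D_*=D\vee L^{-2}$, $w_t(x)=K(y_t)/\sqrt{D_*(x)}$ and $Z(x)=\sum_tw_t(x)u_t$. Since $K^2\le CW$, Lemma 1(c) gives the Euclidean norm bounds

$$\|w(x)\|\le C,\qquad h\|w'(x)\|+h|D'(x)|/D_*(x)\le L^C,\tag{6}$$

whp, for almost every $x\in I$.

**Lemma 4.** *Whp $|s_nT_n(x)-|Z(x)||\le n^{-c}$ whenever $D(x)\ge L^{-2}$. Also $s_n=(n^{-1}\sum u_t^2)^{1/2}+O_p(n^{-c})$. If $W=RK$, then for all $x$,*

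$$s_nT_n(x)\le C(1+\max|u_t|)\sqrt{D(x)}.\tag{7}$$

**Proof.** Taylor's formula and Lemma 1(b), applied to $yK(y)$ and $y^2K(y)$, give

$$\Big|\sum_tK(y_t)\{m(X_t)-m(x)\}\Big|\le L^C(h+h\sqrt\nu+h^2\nu).$$

After division by $\sqrt{D_*}$, this is at most $L^C(h+\sqrt{nh^5})\le n^{-c}$.

Consequently, the conditional mean square of $m_n(X_t)-m(X_t)$ given the design is at most $C/\{nhf_n(X_t)\}$. Divide $I$ into cells of width $ch$, where $K\ge K(0)/2$ on $[-c,c]$. Each cell contributes at most $C$ to $\sum_t1/\{nhf_n(X_t)\}$, so this sum is at most $L^C/h$. The assertion on $s_n$ follows from the triangle inequality. Inequality (7) is immediate from (H.1). □

Hence $s_n\xrightarrow{p}1$ by the ergodic theorem. For Gaussian errors, $\sum\rho(j)^2<\infty$ gives $s_n=1+O_p(n^{-c})$.

**Proof of Proposition 1.** (a) We have $H_v(\theta)\ge\int\psi(\theta K)-v\theta^2R/2$, and $\liminf_{s\to0}\psi(s)/s^2\ge1/2$. Fatou's lemma gives $\kappa\ge1$.

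Since $\lambda_0=1$, $u_0$ is sub-Gaussian exactly when $\epsilon_0$ is. If $\psi(s)\le Cs^2$, the integrand in (3) is nonpositive for large $v$. Conversely, suppose $H_v\le0$, and take an interval $[-c,c]$ on which $K\ge K(0)/2$. The exponential in (3) has integral at most $2c+v\theta^2R/2$ over this interval. As $\psi$ is monotone on each side of zero, $\psi(\theta K(0)/2)\le C\theta^2$.

(b) The exponent is $\theta^2(K^2-vW)/2$. If $K^2>vW$ somewhere, the positive part of $H_v$ grows exponentially in $\theta^2$, while the negative part is $O(\theta^2)$. Otherwise $H_v\le0$. The strict inequality $\max K>R$ holds because $K$ is a continuous density.

(c) By (a), we may assume sub-Gaussian errors. With $c_3,c_4$ their cumulants,

$$H_1(\theta)=\frac{c_3\theta^3}6\int K^3+\theta^4\Big\{\frac{c_4}{24}\int K^4+\frac18\int(K^2-W)^2\Big\}+O(|\theta|^5).$$

This is positive for some $\theta$, and remains so when $v$ is slightly larger than $1$. □

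Suppose that the innovations are sub-Gaussian, and let $\mathcal W$ be a finite family of vectors determined by the design. Young's convolution inequality and the usual bound for sub-Gaussian maxima give, for any summable filter $(\lambda_i')$,

$$E\Big[\max_{w\in\mathcal W}\Big|\sum_tw_t\sum_i\lambda'_i\epsilon_{t-i}\Big|\ \Big|\ X\Big]\le C\sum_i|\lambda_i'|\ \max_{\mathcal W}\|w\|\sqrt{\log(2|\mathcal W|)}.\tag{8}$$

In particular, $\max|u_t|=O_p(\sqrt L)$. On a grid of polynomial size, replacing $u_t$ by $\bar u_t=\sum_{i\le L}\lambda_i\epsilon_{t-i}$ changes $Z$ uniformly by $o_p(\sqrt L)$. By Jensen's inequality, the cumulant generating function of $\bar u_t$ is at most $\psi$.

**Lemma 5.** *Let the errors be sub-Gaussian, and take a regular grid in $I$ with mesh between $h/\omega$ and $h$. Over the grid points that are not clean, $\max Z(x)^2\le\{2+o_p(1)\}\log(1/h)$.*

**Proof.** By Lemma 3, only $n^{o(1)}$ sparse grid points fail to be clean. By (8), the maximum of $|Z|$ over them is $o_p(\sqrt L)$.

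At dense points, Lemma 1(b) gives $\|w\|\to1$ and $\max_tw_t\le C\omega^{-1/2}$, uniformly. The part of $w$ carried by linked times has norm $o(1)$, so (8) allows us to delete it. The remaining $\bar u_t$ in a window are independent given the design. Since $\psi(s)\sim s^2/2$ at zero, Chernoff's bound at level $\sqrt{2v\log(1/h)}$ is $h^{v-o(1)}$. For $v>1$, its sum over the $h^{-1}n^{o(1)}$ grid points tends to zero. □

**Proof of Theorem 1: upper bounds.** We may assume $\kappa<\infty$. By Lemma 4 it suffices to bound $|Z|$ on $I$. By (6), we may pass to a grid of mesh $n^{-3}$. By (6) and (8), we may then pass to a grid of mesh $h/\omega$. Both errors are $o_p(1)$. Lemma 5 leaves only the clean grid points.

Fix $v>\kappa$, $\varepsilon>0$ and a sparse grid point $x$. Let $\bar S$ and $\bar D$ be the sums of $K(y_t)\bar u_t$ and $W(y_t)$ over its window. For $|\theta|\le L^2$, put

$$\phi(y)=\exp\{\psi(\theta K(y))-v\theta^2W(y)/2\}\quad(|y|\le L^2),\qquad\phi(y)=1\quad(|y|>L^2).$$

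Since $H_v(\theta)\le0$ and $\psi\ge0$,

$$\int(\phi-1)\le\frac{v\theta^2}2\int_{|y|>L^2}W\le\frac1n,\qquad\text{and hence}\qquad\int|\phi-1|\le5L^2 .$$

On the event $\Omega$ of Lemma 2(a), it follows that

$$\Gamma:=\int\{\phi(y)-1\}\,h\sum_tp_t(x-hy)\,dy\le\omega/n+5L^2h^{1/3}\le1 .$$

Successive conditioning and $1+s\le e^s$ give $E\{e^{-\Gamma}\prod_t\phi(y_t)\}\le1$. In a clean window the $\bar u_t$ are conditionally independent. Therefore

$$E\big[e^{\theta\bar S-v\theta^2\bar D/2};\ \Omega,\ x\text{ clean}\big]\le E\Big[\prod_t\phi(y_t);\ \Omega\Big]\le e.\tag{9}$$

Let $b^2=2v(1+\varepsilon)\log(1/h)$, and suppose $|\bar S|>b\sqrt{D_*}$. Put $\theta_*=\operatorname{sgn}(\bar S)\,b/(v\sqrt{D_*})$. Because $L^{-2}\le D_*\le Cn$, there is a deterministic set of $O(L^2)$ numbers in $[-L^2,L^2]$ that contains a $\theta$ with $|\theta/\theta_*-1|\le1/L$. For this $\theta$,

$$\theta\bar S-\tfrac12v\theta^2\bar D\ge\frac{b^2}{2v}\{1-(\theta/\theta_*-1)^2\}\ge(1+\varepsilon)\log(1/h)-1.$$

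By (9), the probability that this happens on $\Omega$ with $x$ clean is at most $CL^2h^{1+\varepsilon}$. A union bound over the grid proves the upper bound in (i).

In (ii), (6) shows that only grid points with $D\ge d_n/2$ are needed. Thus only values $\theta=o(1)$ occur. Since $H_v(\theta)=(1-v)R\theta^2/2+O(|\theta|^3)$, the same argument applies to every $v>1$. □

**Proof of Theorem 1: lower bound.** Fix $0<v<\kappa$ and $\theta$ with $H_v(\theta)>0$. No exponential moments are assumed here.

*Step 1: one Poisson window.* Let the mark $e=(e_0,\dots,e_\ell)$ be distributed as $(\epsilon_0,\dots,\epsilon_{-\ell})$. Put $U=\sum_{i\le\ell}\lambda_ie_i$ and

$$g(y,e)=\mathbf 1\{\max|e_i|\le B\}\exp\{\theta K(y)U-v\theta^2W(y)/2\}.$$

By Jensen's inequality and Fatou's lemma, $E\exp(sU)$ increases to $\exp\psi(s)$ as $\ell\to\infty$. We can therefore choose $y_0$, then $\ell$, then $B$, so that

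$$\gamma:=\int_{-y_0}^{y_0}(Eg-1)\,dy>\tfrac12v\theta^2q_1,\qquad q_1:=\int_{|y|>y_0}W.$$

With integrals over $[-y_0,y_0]$, define

$$\mu=\int K\,E(Ug),\qquad q_0=\int W\,Eg,\qquad J=\int E(g\log g-g+1),$$

and let $q=q_0+q_1$. Then

$$0\le J=\theta\mu-\tfrac12v\theta^2q_0-\gamma<\theta\mu-\tfrac12v\theta^2q .$$

This forces $\mu\ne0$, and hence $q>0$. Maximizing the last quadratic in $\theta$ gives $J<\mu^2/(2vq)$. Set $\nu_*=2vq\mu^{-2}\log(1/h)$.

Take a Poisson process of rate $\nu=\nu_*+O(1)$ on $[-L^2,L^2]$, with independent marks on the *inner* points $|y|\le y_0$. Let $S_0$ and $D_0$ be the sums of $K(y)U$ and $W(y)$ over the inner points, and let $D_1$ be the sum of $W(y)$ over the others. Call the marked configuration a *success* if:

- all mark coordinates are bounded by $B$ in absolute value;
- $|S_0-\nu_*\mu|+|D_0-\nu_*q_0|+|D_1-\nu_*q_1|\le L^{2/3}$;
- there are at most $L^4$ points, and $\sum K(y)\le C_1L$, where $C_1$ is a large constant.

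Multiply the intensity of the inner marked points by $g$. Under the new law, success has probability tending to one by Chebyshev's inequality. On that event, the density of the new law relative to the old is

$$\exp(\theta S_0-v\theta^2D_0/2-\nu\gamma)=\exp\{\nu_*J+o(L)\}.$$

Since $J<\mu^2/(2vq)$, the original probability of success is at least $h^{1-3\delta}$, for some $\delta>0$.

*Step 2: many windows.* Since $|f'/f|\le L^C$ on $I$, the set where $\nu_*\le\nu(x)\le\nu_*+1$ contains at least $L^{-C}/h$ points $x_j\sim b_n$ that are $4L^2h$ apart. By Lemma 1, whp they lie inside the sample range.

In the window of $x_j$, the points of $\Pi$ below the height $\{\nu(x_j)-h^{1/3}\}/h$ give a Poisson configuration as in Step 1. Let $\pi_j$ be the conditional probability that independent marks turn this configuration into a success. Reset $\pi_j$ to zero if this window contains a point of $\Pi$ between the heights $\{\nu(x_j)\pm h^{1/3}\}/h$. That event is independent of the configuration and has probability $o(1)$.

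The $\pi_j$ are independent and lie in $[0,1]$, so whp $\sum\pi_j\ge h^{-2\delta}$. By Lemma 2(a), whp the configuration coincides with the design in the window whenever $\pi_j>0$. Retain only those $j$ for which $\pi_j>0$ and $x_j$ is clean. By Lemma 3, this lowers the sum by at most $\omega^4$, so it remains at least $h^{-\delta}$.

Now condition on the design and on $\Pi$, and give time $t$ the mark $(\epsilon_t,\dots,\epsilon_{t-\ell})$. The marks in a clean window are independent, so the success event $E_j$ has probability $\pi_j$. Each $E_j$ shares innovations with at most $(2\ell+1)L^4$ of the others. The number of successes thus has variance at most $CL^4\sum\pi_j$, and whp it exceeds $\frac12\sum\pi_j$.

*Step 3: the omitted terms.* The difference $\sum_tK(y_t(x_j))u_t-S_0$ is a linear form in the innovations. Those not used in the marks of this window are independent of $E_j$. Their contribution has mean zero and variance at most $C\sum K(y_t)^2=O(L)$.

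An innovation used in one mark enters the error at another time of the same clean window only at a lag exceeding $L$. On $E_j$, these innovations contribute at most

$$BC_1L\sum_{i>L}|\lambda_i|+o(1)=o(L).$$

So there is a deterministic sequence of order $o(L)$ that bounds the difference with conditional probability $1-o(1)$ given $E_j$, uniformly in $j$. The expected number of successes violating this bound is $o(\sum\pi_j)$.

Hence whp some $x_j$ satisfies

$$D(x_j)\sim\nu_*q\asymp L,\qquad Z(x_j)^2\sim\nu_*\mu^2/q=2v\log(1/h).$$

This point survives trimming at $d_n=o(L)$. Apply Lemma 4 and let $v\uparrow\kappa$. □

We turn to the Gaussian kernel. Write

$$k_t=e^{-y_t^2/2},\qquad A(x)=\sum_tk_t,\qquad\mathcal I(\delta)=\{t:A(X_t)\le1+\delta\},\qquad r_n=\sqrt{2\log L}.$$

Where $\omega^{-1}\le\nu(x)\le\omega$, we have $|x|\sim b_n$ and $|\nu'/\nu|\sim c_0b_n^{\beta-1}$. Changing variables in each tail gives

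$$\frac1h\int_{\text{sparse}}F(\nu(x))\,dx\sim2r_nN_n\int_0^\infty F(\nu)\frac{d\nu}\nu\tag{10}$$

for $F(\nu)=\nu e^{-2r\nu}$ with $r\asymp r_n$, and for $F(\nu)=\nu^2e^{-\nu/2}$. The region $\nu<\omega^{-1}$ contributes at most $L^C/(h\omega)=o(N_n)$.

**Lemma 6.** *If $\delta=L^{-1+o(1)}$, then $|\mathcal I(\delta)|/N_n\xrightarrow{p}1$.*

**Proof.** By Lemma 1(b), whp only sparse points count. Truncating the kernel at $|y|=L^2$ is harmless, since the count is then bracketed by the truncated counts at $\delta/2$ and $\delta$. An interval of length $h$ holds at most one counted point. By Lemma 2(b), replacing the design by $\Pi_f$ therefore changes the count by at most $CL^2h^{-2/3}=o(N_n)$.

For $\Pi_f$, Mecke's formula gives the mean

$$h^{-1}\int_{\text{sparse}}\nu(x)P\{A(x)\le\delta\}\,dx.$$

Let $r=\sqrt{2\log(1/\delta)}\sim r_n$. The event $A(x)\le\delta$ excludes points within $rh$ of $x$, so its probability is at most $\{1+o(1)\}e^{-2r\nu}$. For $\nu\le1$, the points farther than $(1+\varepsilon)rh$ have expected total weight $o(\delta)$. The probability is then at least $\{1-o(1)\}e^{-2(1+\varepsilon)r\nu}$. By (10), in which $\nu>1$ contributes $o(N_n)$, the mean is asymptotic to $N_n$.

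Counts in cells more than $3L^2h$ apart are independent. The variance is therefore $O(L^2N_n)=o(N_n^2)$. □

**Proof of Theorem 2.** Write $\tau=\tau_n$, so that $\tau^2\sim2\log(1/h)$. Put

$$Z^\circ(x)=\frac{\sum k_tu_t}{\sqrt{A(x)}},\qquad V(x)=\frac{\sum k_t^2}{A(x)}\le1,\qquad\eta=\frac{(\log L)^2}L,\qquad\varepsilon_n=\frac1{\sqrt L\log L}.$$

Since $K(0)/R=\sqrt2$, Lemma 4 and Theorem 1 give $M_n(0)=2^{1/4}\sup|Z^\circ|+o_p(L^{-1/2})$. With $\delta_0=1/\{L(\log L)^2\}$, we shall show that whp

$$\max_{\mathcal I(\delta_0)}|u_t|>\tau+\varepsilon_n\ \Longrightarrow\ \sup|Z^\circ|>\tau\ \Longrightarrow\ \max_{\mathcal I(7\eta)}|u_t|>\tau-2\varepsilon_n.\tag{11}$$

Whp $\max|u_t|\le2\sqrt L$. The first implication follows, because $|Z^\circ(X_t)-u_t|\le4\delta_0\sqrt L$ for $t\in\mathcal I(\delta_0)$. Steps 1–3 prove the second.

*Step 1: a grid.* Consider $x\in I$ with $A(x)\ge L^{-2}$. By Lemma 1(c), the terms with $|y_t|>\log L$ contribute $o(A)$ to $\sum(1+y_t^2)k_t$. Thus

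$$h|A'|\le CA\log L,\qquad h^2|A''|\le CA(\log L)^2.$$

The vector $(k_t)$ and its first two derivatives with respect to $x/h$ have squared norms at most $CA$. So the second derivative of $(k_t/\sqrt A)$ with respect to $x/h$ has norm at most $C(\log L)^2$. The third has norm at most $L^C$. Applying (8) on a grid of mesh $n^{-3}$ gives

$$\sup_{A\ge1/L}h^2|(Z^\circ)''|=O_p\big(\sqrt L(\log L)^2\big).$$

If $\sup|Z^\circ|>\tau$, the supremum is attained at a stationary point. There $A\ge c$, since $|Z^\circ|\le2\sqrt{LA}$. Take a grid of mesh $\Delta h$, where $\Delta=L^{-1/2}(\log L)^{-2}$. By Taylor's formula, whp the nearest grid point $x$ satisfies

$$|Z^\circ(x)|>\tau-\varepsilon_n.\tag{12}$$

By Lemma 5, applied to $Z=2^{1/4}Z^\circ$, whp this $x$ is clean.

*Step 2: the design near $x$.* At a clean point,

$$\operatorname{Var}(Z^\circ\mid X)\le V+\omega^{-2}A+o(1/L)=V+o(1/L).$$

The normal tail bound and $1/s\ge2-s$ show that (12) has conditional probability at most

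$$CN_n^{-1}\exp\{-\tau^2(1-V)/2\}.\tag{13}$$

There are at most $L^CN_n$ grid points. Those with $1-V>\eta$ therefore contribute $o(1)$ in total.

At the other points, $\sum k_t(1-k_t)\le\eta A$. Let $j$ count the observations with $|y_t|\le1$. The remaining observations have total weight at most $3\eta A$. Hence

$$j\ge1,\qquad A\le2j,\qquad\sum_{|y_t|\le1}y_t^2\le C\eta j.\tag{14}$$

A ball of radius $\sqrt{C\eta j}$ in $\mathbb R^j$ has volume at most $(C\eta)^{j/2}$. For $\Pi_f$, the probability that the last inequality in (14) holds with $j\ge2$ is thus at most

$$e^{-\nu}\sum_{j\ge2}\frac{(C\nu\sqrt\eta)^j}{j!}\le C\eta\nu^2e^{-\nu/2}.$$

By (5) and (10), the expected number of such sparse grid points is $O(\eta\Delta^{-1}r_nN_n)=o(N_n)$. Returning to the design adds at most $Ch^{-2/3}/\Delta=o(N_n)$ grid points. By (13), whp none of them is clean and satisfies (12).

We are left with $j=1$. One time $t$ then has $|y_t|\le C\sqrt\eta$, and the others have total weight $\delta\le6\eta$. Moving from $x$ to $X_t$ multiplies each weight with $|y_s|\le\log L$ by $1+o(1)$. The rest sum to $o(\eta)$ by Lemma 1(c). Hence $t\in\mathcal I(7\eta)$.

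*Step 3: the errors near $x$.* Since $|Z^\circ(x)|\le|u_t|+C\eta\sqrt L$, (12) implies $|u_t|>\tau-1$.

Altogether, at most $h^{-1}n^{o(1)}$ pairs of times share the window of a clean grid point. Each pair has correlation at most $\omega^{-2}$ in absolute value, so

$$P(|u_t|>\tau-1,\ |u_s|>\tau/4\mid X)\le h^{17/16-o(1)}.$$

Thus whp every other time $s$ in the window of $x$ has $|u_s|\le\tau/4\le|u_t|/3$. Since $k_t\le1$ and $\delta\le1$,

$$|Z^\circ(x)|\le|u_t|\frac{k_t+\delta/3}{\sqrt{k_t+\delta}}+\frac1n\le|u_t|+\frac1n.$$

This proves (11).

*Step 4: conclusion.* Since $\rho(j)\to0$, we have $\rho_*=\sup_{j\ge1}|\rho(j)|<1$. The two-sided normal comparison inequality (Leadbetter, Lindgren and Rootzén, 1983, Section 11.1) gives, for any finite set $\mathcal I$ and any $b>0$,

$$\Big|P\Big(\max_{\mathcal I}|u_t|\le b\Big)-\{2\Phi(b)-1\}^{|\mathcal I|}\Big|\le C\sum_{s<t\text{ in }\mathcal I}|\rho(t-s)|\,e^{-b^2/(1+\rho_*)},$$

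where $C$ depends only on $\rho_*$. Apply this conditionally on the design to the two sets in (11), with $b=\tau+o(L^{-1/2})$. By Lemma 6, the right side is at most $h^{-1+2/(1+\rho_*)+o(1)}\to0$, and the product on the left tends to $e^{-\zeta}$.

It follows that $P(\sup|Z^\circ|\le\tau\mid X)\xrightarrow{p}e^{-\zeta}$. Changing $\tau$ by $o(L^{-1/2})$ does not change $\zeta$, which proves the limit law. Finally, $\hat N=|\mathcal I(1/L)|$ whp. Lemma 6 and monotonicity in $\zeta$ give the assertion about (4). □

**Proof of Theorem 3.** Take $W=RK$ and $x=s(\beta L/c_0)^{1/\beta}$, with $|s|<1$ fixed. Then $\nu(x)=n^{1-a-|s|^\beta+o(1)}$.

If $|s|^\beta>1-a$, whp the window of $x$ is empty. By (7) and $\max|u_t|=O_p(\sqrt n)$, the coverage probability at $x$ tends to one.

If $|s|^\beta<1-a$, the point is dense, so $\|w\|\to1$ and $\max w_t\to0$ in probability. By Lemma 3, $\sum_tw_tw_{t+j}\to0$ in probability for each fixed $j\ne0$. Summability of $\rho$ gives $\operatorname{Var}(Z(x)\mid X)\xrightarrow{p}1$. As a linear form in the i.i.d. innovations, $Z(x)$ has coefficients bounded by $\max w_t\sum|\lambda_i|$. Lindeberg's theorem and Lemma 4 show that the coverage probability at $x$ tends to $1-\alpha$.

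By Lemma 1, the sample range on the scale of $s$ converges to $[-1,1]$. Averaging over $s$ and using bounded convergence completes the proof. □

## 4 Examples

The first example is the model simulated by DGL: $X_t=0.5X_{t-1}+\text{N}(0,1)$ noise, with Gaussian AR(1) or MA(1) errors and the Gaussian kernel. Here $\beta=2$, $\sigma_X^2=4/3$, and for the band (2),

$$\kappa=\sqrt2,\qquad N_n=\frac{\sigma_X}{2h\sqrt{\log(nh)\log\log n}}.$$

To first order, a band for the whole range must be wider than the classical one by the factor $2^{1/4}\approx1.19$. With the Epanechnikov kernel, the factor is $\sqrt{5/4}$.

The pointwise band has limiting average coverage $1-\alpha\sqrt{1-a}$. As $a\downarrow1/5$, this approaches $0.955$ and $0.911$ at the nominal levels $0.95$ and $0.90$. DGL's Table 1 also shows overcoverage for their second regression function under white noise. Their simulations use the boundary value $a=1/5$, however, which (M.1) excludes.

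The approximation in Theorem 2 improves only logarithmically. For $n=1000$ and DGL's bandwidth, $N_n$ is below one, so (4) should not be used at such sample sizes. One can instead simulate the quantile of $2^{1/4}\sup|Z^\circ|$ at the observed design, using independent standard normal errors. The conditional limit in Step 4 holds for white noise as well, so this calibration is also asymptotically exact under the assumptions of Theorem 2.

The second example concerns non-Gaussian innovations and the standard error with $W=K^2$. For centred uniform innovations, $\psi(s)\le s^2/2$ for every filter, so $\kappa=1$. For bounded skewed innovations with $\sum\lambda_i^3\ne0$, Proposition 1 gives $1<\kappa<\infty$. For Laplace innovations, or Student innovations with finite variance, $\kappa=\infty$. Thus the exact white-noise variance restores the classical constant for Gaussian and uniform innovations, but not in general.

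## References

Bickel, P.J. and Rosenblatt, M. (1973). On some global measures of the deviations of density function estimates. *Ann. Statist.* 1, 1071–1095.

De Gooijer, J.G., Gannoun, A. and Larramendy, I. Nonparametric regression with serially correlated errors. University of Amsterdam and Université Montpellier II.

Duffy, J.A. (2015). Uniform convergence rates over maximal domains in structural nonparametric cointegrating regression. arXiv:1505.01787.

Einmahl, U. and Mason, D.M. (2000). An empirical process approach to the uniform consistency of kernel-type function estimators. *J. Theoret. Probab.* 13, 1–37.

Giné, E., Koltchinskii, V. and Sakhanenko, L. (2004). Kernel density estimators: convergence in distribution for weighted sup-norms. *Probab. Theory Related Fields* 130, 167–198.

Giné, E., Koltchinskii, V. and Zinn, J. (2004). Weighted uniform consistency of kernel density estimators. *Ann. Probab.* 32, 2570–2605.

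Hansen, B.E. (2008). Uniform convergence rates for kernel estimation with dependent data. *Econometric Theory* 24, 726–748.

Johnston, G.J. (1982). Probabilities of maximal deviations for nonparametric regression function estimates. *J. Multivariate Anal.* 12, 402–414.

Kabluchko, Z. and Wang, Y. (2014). Limiting distribution for the maximal standardized increment of a random walk. *Stochastic Process. Appl.* 124, 2824–2867.

Leadbetter, M.R., Lindgren, G. and Rootzén, H. (1983). *Extremes and Related Properties of Random Sequences and Processes*. New York: Springer.

Liu, W. and Wu, W.B. (2010). Simultaneous nonparametric inference of time series. *Ann. Statist.* 38, 2388–2421.

Neumann, M.H. (1998). Strong approximation of density estimators from weakly dependent observations by density estimators from independent observations. *Ann. Statist.* 26, 2014–2048.

Popov, S. and Teixeira, A. (2015). Soft local times and decoupling of random interlacements. *J. Eur. Math. Soc.* 17, 2545–2593.

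Shao, Q.-M. (1995). On a conjecture of Révész. *Proc. Amer. Math. Soc.* 123, 575–582.

Shao, Q.-M. (1997). Self-normalized large deviations. *Ann. Probab.* 25, 285–328.

Zhao, Z. and Wu, W.B. (2008). Confidence bands in nonparametric time series regression. *Ann. Statist.* 36, 1854–1878.
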